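# Oracle Inequality for Non-Parametric Estimation with Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal is observed through $N$ coefficients in white Gaussian noise of variance $\sigma^2$, and its oracle risk is $\rho\sigma^2$. When $\sigma$ is known, the detection threshold of Atto, Pastor and Mercier guarantees a risk of order $\sigma^2(\rho+N^{-1/4})\ln N$. We construct an estimator that uses neither $\sigma$ nor $\rho$. As $N\to\infty$, its risk is at most $(1+o(1))\sigma^2\Psi(\max(\rho,1/N))$, uniformly over $\rho\le1-N^{-1/3}$, for a function $\Psi$ that does not depend on $N$. For $0<\rho\le1/10$, $\Psi(\rho)$ is exactly the limiting minimax risk with known $\sigma$, although $\sigma$ cannot be estimated consistently on this class. For $\rho\ge1-\sqrt{2/(\pi e)}\approx0.516$, $\Psi(\rho)$ is explicit and at least 1, and no estimator that ignores $\sigma$ and is consistent on pure noise does better. In between, $\Psi$ is optimal among the estimators that ignore $\sigma$ and satisfy a Bayes efficiency condition.

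**Keywords:** Non-parametric estimation, oracle inequality, unknown noise level, empirical Bayes, thresholding.

## 1 Introduction

The subject of this paper is the recovery of a signal from its orthonormal transform coefficients in white Gaussian noise. Since [9], estimators for this problem have been compared with the *oracle risk* $r_0$, which one would reach by knowing which signal coefficients exceed the noise level $\sigma$.

Soft thresholding with the universal threshold loses a factor $2\ln N$ against the oracle. The main result of Atto, Pastor and Mercier [2, Proposition 2] lowers this factor to between $\frac12\ln N$ and $\ln N$ when $\rho=r_0/\sigma^2$ is at least of order $N^{-1/4}$. Their bound requires $\sigma$. They leave open the case of unknown $\sigma$ for signals whose significant coefficients are not few.

With known $\sigma$, much sharper results exist. False discovery rate thresholds [1, 13] and SLOPE [16] attain the exact minimax constant for very sparse signals, and empirical Bayes rules [12] cover dense signals as well.

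With unknown $\sigma$, risk bounds up to constant factors are proved in [4, 7, 18] under restrictions on the model dimension or the sparsity. Asymptotic minimaxity is studied in [3], and the estimation of $\sigma$ in [7, 15], when most coefficients are exactly zero. The rule of [17] needs neither $\sigma$ nor sparsity, but it raises a normalized Bayes risk $m$ to $m/(1-m)$.

A bound on $r_0$ forces no coefficient to vanish, and it leaves $\sigma$ unidentifiable. We determine what this costs, with exact constants, as $N\to\infty$. The cost in worst-case risk is nil for $\rho\le1/10$. From $\rho=1-\sqrt{2/(\pi e)}$ onwards, an estimator that is consistent on pure noise cannot even be guaranteed to improve on the raw data. We also find how far the inequality of [2] extends to unknown $\sigma$: up to $1-\rho\sim4/(3\sqrt{\pi\ln N})$, and no further. To our knowledge, these results are new.

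Section 2 fixes the notation. Section 3 presents the estimator and the results, and section 4 evaluates the bounds on the images used in [2]. Section 5 lists what remains open. The longer proofs are in the appendix.

## 2 Non-parametric estimation and the oracle risk

We observe
$$c_i=\theta_i+\sigma z_i,\qquad i=1,\dots,N,$$
where the $z_i$ are independent $\mathcal N(0,1)$ variables. Put
$$r(\theta,\widehat\theta)=\frac1N\mathbb E\|\widehat\theta-\theta\|^2,\qquad r_0(\theta)=\frac1N\sum_{i=1}^N\min(\theta_i^2,\sigma^2),$$
and write $\rho=r_0(\theta)/\sigma^2$ and $\bar\rho=\max(\rho,1/N)$. An estimator is *blind* if it is a function of $c$ alone.

By [2, Proposition 2], soft thresholding with the detection threshold has risk at most $\sigma^2B_N(\rho)$, where
$$B_N(\rho)=\big(\tfrac12\ln N+\eta(N)\big)\big(\zeta(N)+\rho\big),\qquad \eta(N)\to1+\ln2,\quad \zeta(N)\sim N^{-1/4}/\sqrt2.\tag{1}$$

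Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We write $\gamma_v=\mathcal N(0,v)$, with $\gamma_0=\delta_0$, and $C$ denotes absolute constants.

At unit noise level, let $R_\lambda(x)$ be the risk of soft thresholding at $\lambda$ for a mean $x$. We use the standard bounds [9]
$$R_\lambda(x)\le\min\big(R_\lambda(0)+x^2,\,1+\lambda^2\big),\qquad R_\lambda(0)=2(1+\lambda^2)\Phi(-\lambda)-2\lambda\varphi(\lambda)\le e^{-\lambda^2/2}.$$
For $\lambda\ge1$, they give
$$R_\lambda(x)\le R_\lambda(0)+\big(1+\lambda^2-R_\lambda(0)\big)\min(x^2,1).\tag{2}$$

For a finite measure $G$, put
$$f_G=G*\varphi,\qquad I(G)=\int\frac{f_G'^2}{f_G},\qquad q(G)=\int\min(x^2,1)\,dG(x).$$
Measures are probability measures unless stated otherwise. Under the prior $G$ and unit noise, the Bayes rule is $y+f_G'(y)/f_G(y)$ and the Bayes risk is $1-I(G)$ [6]. Following [10, 11], the benchmark for known $\sigma$ is
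$$\beta(\rho)=\sup\{1-I(G):\ q(G)\le\rho\}.\tag{3}$$

**Remark 1** *Independent coefficients with law $\gamma_v$, observed in unit noise, produce the same data as the null signal in noise of variance $1+v$. For small $v$, both signals have small oracle risk. Hence $\sigma$ has no uniformly consistent estimator on any class $\{\rho\le\rho_0\}$ with $\rho_0>0$. This confusion is well known; see for instance [17].*

## 3 The largest compatible noise level and its use in non-parametric estimation

Since the data do not determine $\sigma$, we use the largest noise level that they allow. Put $h=N^{-1/2}\ln N$ and $\tau=N^{-1/8}$. Let $F_N$ be the empirical distribution function of the $c_i$, and define
$$D(s,H)=\sup_x\Big|F_N(x)-\int\Phi\Big(\frac{x-u}{s}\Big)dH(u)\Big|,\qquad \widehat\sigma=\sup\{s:\ D(s,H)<h\text{ for some }H\}.$$
For large $N$, $0<\widehat\sigma<\infty$ almost surely. Enumerate the finitely supported laws with rational atoms and weights, and let $\widehat H$ be the first one such that $D(\widehat\sigma,\widehat H)<2h$. It exists because $D$ is weakly continuous in $H$, and continuous in $s$ uniformly in $H$.

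Let $\widehat f$ be the density of $\widehat H*\gamma_{\widehat\sigma^2}$. We form two estimates:
$$\widehat\theta^B_i=c_i+g(c_i),\qquad g=\frac{\widehat\sigma^2\widehat f'}{\widehat f+\tau/\widehat\sigma},$$
$$\widehat\theta^S=\arg\min_b\Big\{\tfrac12\|c-b\|^2+\widehat\sigma\sum_j\ell_j|b|_{(j)}\Big\},\qquad \ell_j=\sqrt{2\ln(12N/j)},$$
where $|b|_{(1)}\ge|b|_{(2)}\ge\cdots$. Our blind estimator is
$$\widehat\theta=\begin{cases}\widehat\theta^S&\text{if }\|\widehat\theta^S-\widehat\theta^B\|^2\le N\widehat\sigma^2/\ln N,\\ \widehat\theta^B&\text{otherwise.}\end{cases}\tag{4}$$

Each ingredient has a precedent. The definition of $\widehat\sigma$ follows Donoho's neighbourhood method [8], which Kim and Sen [14] apply to the largest Gaussian component of a prior when the noise level is known. The estimate $\widehat\theta^B$ is a regularized Bayes rule as in [12]. The estimate $\widehat\theta^S$ is SLOPE [5, 16], which is used with an estimated noise level in [7].

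Suppose that $\sigma=1$ and that the coefficients have law $G=H*\gamma_v$. A Bayes rule that attributes the component $\gamma_v$ to the noise has risk $1-I(G)+v^2I(G)$. This leads us to define, for $0\le\rho<1$,
$$\Psi(\rho)=\sup\big\{1-(1-v^2)I(H*\gamma_v):\ v\ge0,\ q(H*\gamma_v)\le\rho\big\}.\tag{5}$$
Let $V(\rho)$ be the unique solution of $\mathbb E\min(VZ^2,1)=\rho$. It equals 1 at
$$\rho^*=1-2\varphi(1)=1-\sqrt{2/(\pi e)}.$$

**Proposition 1** *The function $\Psi$ satisfies:*

1. *$\Psi=\beta$ on $[0,1/10]$;*
2. *$\beta\le\Psi<1$ on $[0,\rho^*)$;*
3. *$\Psi=V\ge1>\beta$ on $[\rho^*,1)$.*

*Moreover, $\beta(\rho)\sim2\rho\ln(1/\rho)$ as $\rho\to0$, and $V(\rho)\sim8/\big(9\pi(1-\rho)^2\big)$ as $\rho\to1$.*

*Proof:* in the appendix. ∎

The behaviour of $\beta$ at zero is classical [10]. The key assertion is the first one. It says that a Gaussian component consumes enough oracle risk to pay in full for the error $v^2I(G)$ that it causes.

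We can now state the main result.

**Proposition 2** *There is a sequence $\omega_N\to0$ such that, for all large $N$, all $\sigma>0$ and all $\theta\in\mathbb R^N$ with $\rho\le1-N^{-1/3}$, the blind estimator (4) satisfies*
$$r(\theta,\widehat\theta)\le(1+\omega_N)\,\sigma^2\,\Psi(\bar\rho).\tag{6}$$
*If $\sigma$ is known, take $\widehat\sigma=\sigma$ instead, with $\widehat H=\delta_0$ when no $H$ fits. The risk is then at most $(1+\omega_N)\sigma^2\beta(\bar\rho)$ for every $\theta\in\mathbb R^N$.*

*Proof:* in the appendix. ∎

Thus the factor $\frac12\ln N$ of (1) is replaced by $\Psi(\rho)/\rho$, which stays bounded for fixed $\rho\in(0,1)$. The floor $\zeta(N)$ is replaced by $1/N$. The statement for known $\sigma$ is close to what [12, 13, 16] give together, and is included for comparison.

To discuss optimality, associate with a sequence of estimators $\widetilde\theta$ the worst-case risk
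$$\mathcal R_N(\rho)=\sup\{r(\theta,\widetilde\theta)/\sigma^2:\ \sigma>0,\ r_0(\theta)\le\rho\sigma^2\}.$$
Call $\widetilde\theta$ *consistent on pure noise* if $\mathcal R_N(0)\to0$. Call it *efficient* if, for every $\sigma$, its expected risk tends to the Bayes risk whenever the $\theta_i$ are drawn independently from a finitely supported law with an atom at zero.

**Proposition 3**

1. *For any estimators, blind or not, $\liminf\mathcal R_N(\rho)\ge\beta(\rho)$ for each $\rho\in(0,1)$.*
2. *For blind estimators that are consistent on pure noise, $\mathcal R_N(\rho_N)\ge(1-o(1))\Psi(\rho_N)$ whenever $\rho^*\le\rho_N\le1-N^{-1/3}$.*
3. *For blind efficient estimators, $\liminf\mathcal R_N(\rho)\ge\Psi(\rho)$ for each $\rho\in(0,1)$.*

*The estimator (4) is consistent on pure noise and efficient.*

*Proof:* in the appendix. ∎

The comparison with [2] takes the following form.

**Corollary 1** *Let $\kappa^*=4/(3\sqrt\pi)$ and $\kappa>0$. Consider the property*
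$$r(\theta,\widetilde\theta)\le\sigma^2B_N(\rho)\quad\text{for all }\sigma,\theta\text{ such that }\rho\le1-\kappa/\sqrt{\ln N}.$$
*If $\kappa>\kappa^*$, the blind estimator (4) has this property for all large $N$. If $\kappa<\kappa^*$ and $N$ is large, no blind estimator has it.*

*Proof:* Let $\kappa>\kappa^*$, and fix $\rho_1\in((\kappa^*/\kappa)^2,1)$. We distinguish three ranges.

If $\rho\le\ln^{-2}N$, Eq. (15) of the appendix gives
$$r/\sigma^2\le2\bar\rho\ln(1/\bar\rho)+C\bar\rho\le\tfrac12\rho\ln N+C'N^{-1/4}.$$
This is less than $B_N(\rho)$ for large $N$, because $N^{-1/4}=o(\zeta(N)\ln N)$.

If $\ln^{-2}N\le\rho\le\rho_1$, Eq. (6) gives $r/\sigma^2=O(\rho\ln\ln N)=o(B_N(\rho))$.

If $\rho_1\le\rho\le1-\kappa/\sqrt{\ln N}$, it gives $r/\sigma^2\le(1+o(1))(\kappa^*/\kappa)^2\frac12\ln N<\frac12\rho\ln N$.

Conversely, the property implies $\mathcal R_N(0)\le B_N(0)\to0$. By proposition 3, the worst normalized risk on the class is then at least $(1-o(1))(\kappa^*/\kappa)^2\frac12\ln N$. For $\kappa<\kappa^*$, this exceeds $B_N(1)$. ∎

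## 4 Evaluation of the bounds on standard images

Table 1 is computed from the oracle risks published in [2, Table 4].

Table 1: Values of $\rho$ for the wavelet coefficients of standard images.

| $\sigma$ | House | Peppers | Barbara | Lena | Finger | Boat |
|---|---|---|---|---|---|---|
| 9 | 0.214 | 0.301 | 0.309 | 0.222 | 0.445 | 0.328 |
| 18 | 0.117 | 0.173 | 0.187 | 0.112 | 0.269 | 0.172 |
| 27 | 0.080 | 0.123 | 0.135 | 0.075 | 0.192 | 0.115 |
| 36 | 0.061 | 0.096 | 0.105 | 0.057 | 0.150 | 0.086 |

All 24 values lie below $\rho^*$, and six lie below $1/10$. For Lena with $\sigma=36$, we have $B_N(\rho)\approx0.70$, whereas (2) with $\lambda=1$ gives $\Psi(\rho)=\beta(\rho)<0.26$. For Finger with $\sigma=9$, we have $B_N(\rho)\approx3.8$, whereas $\Psi(\rho)<1$. These figures leave out the factor $1+\omega_N$ and are not simulation results.

## 5 Conclusions and extensions

For large $N$, the bound of [2] can be lowered and freed from the knowledge of $\sigma$, except near $\rho=1$, where corollary 1 shows that this is impossible.

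Two questions remain. First, between $1/10$ and $\rho^*$, the function $\Psi$ is known only through (5), and we have proved it optimal only among efficient estimators. We do not claim that $1/10$ is the largest value up to which $\Psi=\beta$. Second, our proof gives no rate for $\omega_N$.

## Appendix

**Lemma 1**

1. *$I$ is homogeneous and subadditive, and $I(H*\gamma_v)\le1/(1+v)$. Both $I$ and $q$ are weakly continuous on probability measures.*
2. *$q(H*\gamma_v)\ge q(\gamma_v)$, strictly unless $H=\delta_0$.*
3. *For $\rho>0$, the suprema (3) and (5) are unchanged if we require that $q<\rho$ and that $G$ in (3), or $H$ in (5), be finitely supported with an atom at zero. In particular, $\beta$ and $\Psi$ are lower semicontinuous.*
4. *$\beta$ is concave and $\beta(\rho)\ge\rho$.*

*Proof:* The first properties of $I$ are the usual ones of Fisher information. Under weak convergence, $f_G$ and $f_G'$ converge pointwise. By the Cauchy–Schwarz inequality, $f_G'^2/f_G\le\int(y-x)^2\varphi(y-x)\,dG(x)$. These majorants converge pointwise and all have integral 1, so $I$ converges.

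Assertion 2 holds because $x\mapsto\mathbb E\min((x+\sqrt vZ)^2,1)$ has its only minimum at zero.

For assertion 3, we make the constraint strict by mixing $H$ with a small mass at zero if $H\ne\delta_0$, and by decreasing $v$ if $H=\delta_0$ and $v>0$. We then discretize $H$ and use continuity. The case of (3) is $v=0$.

Assertion 4 follows from the convexity of $I$, with $\beta(0)=0$ and $\beta(1)=1$. ∎

### Proof of proposition 1

**[Step 1]: Assertions 2 and 3.** By lemma 1, any pair $(H,v)$ allowed in (5) has $v\le V(\rho)$, and its value is at most $\max(1,v)$. The pair $(\delta_0,V(\rho))$ has value $V(\rho)$. Hence $\Psi\ge V$, with equality when $\rho\ge\rho^*$. Taking $v=0$ shows that $\Psi\ge\beta$.

If $q(G)\le\rho<1$, then
$$\sqrt{I(G)}\ge\int|f_G'|\ge2f_G(0)\ge2\varphi(1)(1-\rho),$$
so $\beta(\rho)<1$. For $\rho<\rho^*$, it follows that $\Psi\le1-(1-V^2)(1-\beta)<1$.

The behaviour of $V$ near 1 follows from
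$$1-q(\gamma_v)=\mathbb E(1-vZ^2)_+\sim\frac{4}{3\sqrt{2\pi v}}\qquad(v\to\infty).\tag{7}$$

**[Step 2]: Bounds on $\beta$.** Eq. (2) gives $\beta(\rho)\le(1-\rho)R_\lambda(0)+\rho(1+\lambda^2)$. With $\lambda^2=2\ln(1/\rho)$, this is at most $2\rho\ln(1/\rho)+2\rho$. With $\lambda=1$, for which $R_1(0)<0.151$, it gives $\beta(1/10)<0.34$.

For lower bounds, take the prior $(1-p)\delta_0+\frac p2(\delta_b+\delta_{-b})$ with $b>0$, and put $\mu=b^2/2-\ln(2(1-p)/p)$. If $d$ is the Bayes rule, the Bayes risk equals $pb\,\mathbb E[b-d(b+Z)]$. Removing the atom at $-b$ increases the posterior mean, so $b-d(b+Z)\ge b/(1+e^{bZ+\mu})$. With $\Xi$ an independent standard logistic variable, we obtain
$$\beta(p)\ge pb^2\,\mathrm P[\Xi+bZ>\mu].\tag{8}$$
If $b^2=2(1-\varepsilon)\ln(1/p)$ and $p\to0$, this probability tends to 1. Hence $\beta(\rho)\sim2\rho\ln(1/\rho)$.

The logarithm of the ratio of the density of $\Xi$ to that of $\gamma_{8/\pi}$ is $\pi x^2/16-2\ln\cosh(x/2)$. It is convex in $x^2$ and vanishes at zero, so it is first negative and then positive. Therefore $|\Xi|$ is stochastically larger than $\sqrt{8/\pi}\,|Z|$. Since $\mathrm P[|x+bZ|>\mu]$ increases with $|x|$, the probability in (8) is at least $\Phi(-\mu/\sqrt{b^2+8/\pi})$ when $\mu\ge0$. Taking $p=1/4$ and $b^2=6$, so that $\mu=3-\ln6$, gives
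$$\beta(1/4)\ge\tfrac32\Phi(-0.42)>0.505.$$

**[Step 3]: A minimax rule.** Assertion 1 is trivial for $\rho=0$. Fix $0<\rho\le1/10$, put $J=1-\beta(\rho)\ge0.66$, and let $\Lambda$ be a supergradient of $\beta$ at $\rho$. Concavity and Step 2 give
$$\Lambda\ge\frac{0.505-0.34}{0.15},\qquad \Lambda\big(\tfrac14-\rho\big)\ge J-0.495\ge\frac J4.$$
Thus
$$\Lambda\ge1,\qquad\Lambda(1-4\rho)\ge J.\tag{9}$$

Put $A(x)=\beta(\rho)+\Lambda(\min(x^2,1)-\rho)$. Every prior $G$ has Bayes risk at most $\beta(q(G))\le\int A\,dG$. By the minimax theorem, for each finite set containing zero and each $\varepsilon>0$, some rule has risk at most $A+\varepsilon$ on that set. Such rules form a convex, bounded subset of $L^2(\varphi)$, which is closed by Fatou's lemma. These subsets are weakly compact and have the finite intersection property. Hence there is a rule $d$ whose risk satisfies
$$R(x):=\mathbb E(d(x+Z)-x)^2\le A(x)\quad\text{for all }x.$$

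**[Step 4]: Rounding the corners of $A$.** Since $R$ is finite everywhere, we may differentiate under the Gaussian integral. With $\Delta=d(x+Z)-x$,
$$R''=\mathbb E[2-4\Delta Z+\Delta^2(Z^2-1)]=\mathbb E(\Delta Z-2)^2-2-R\ge-3-\Lambda\ge-4\Lambda.$$
Put $x_1=\sqrt{2/3}$, $x_2=\sqrt{3/2}$ and
$$m(x)=\begin{cases}x^2&\text{if }|x|\le x_1,\\1-2(x_2-|x|)^2&\text{if }x_1\le|x|\le x_2,\\1&\text{if }|x|\ge x_2.\end{cases}$$
This function is continuously differentiable, and $m(x)\le\min(x^2,1)$ with equality outside $x_1<|x|<x_2$. On each of these two intervals, $R-\Lambda m$ is convex, so it is bounded by its values at the endpoints. Therefore
$$R\le\beta(\rho)+\Lambda(m-\rho)\quad\text{on }\mathbb R.\tag{10}$$

We also have, almost everywhere,
$$\tfrac12(m''+xm')\ge1-\tfrac72m.\tag{11}$$
This is clear for $|x|<x_1$ and for $|x|>x_2$. In between, put $t=x_2-|x|\le1/\sqrt6$ and note that $|x|\ge2t$. The left side of (11) is then $-2+2|x|t\ge-2+4t^2$. The right side is $-\frac52+7t^2$, which is no larger.

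**[Step 5]: The oracle risk consumed by a Gaussian component.** Let $G=H*\gamma_v$ satisfy $q(G)\le\rho$. Since $\min(x,1)\ge x-x^2/4$, we have $q(\gamma_{1/5})\ge0.17$, and hence $v\le1/5$.

Let $X_0=\xi/\sqrt{1+v}$ with $\xi\sim H$, and let $G_0$ be the law of $X_0$. By scaling, $I(G_0)=(1+v)I(G)$. Put
$$X_s=\sqrt{1+s}\,X_0+\sqrt s\,Z,\qquad u(s)=\mathbb E\,m(X_s).$$
Then $X_v\sim G$, so $u(v)\le\rho$. Gaussian integration by parts and (11) give, for $s>0$,
$$(1+s)u'(s)=\tfrac12\mathbb E[m''(X_s)+X_sm'(X_s)]\ge1-\tfrac72u(s).$$
Thus $(1+s)^{7/2}(1-\frac72u(s))$ is non-increasing. Comparing $s=0$ with $s=v$ yields
$$\rho-u(0)\ge\tfrac27\big((1+v)^{7/2}-1\big)\big(1-\tfrac72\rho\big)\ge v\big(1+\tfrac54v\big)(1-4\rho)\ge\frac{v(1-4\rho)}{1-v},$$
where the last inequality uses $v\le1/5$. By (10) and (9),
$$I(G_0)\ge1-\int R\,dG_0\ge J+\Lambda(\rho-u(0))\ge\frac J{1-v}.$$
Hence $1-(1-v^2)I(G)\le1-J=\beta(\rho)$, which proves assertion 1. ∎

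### Proof of proposition 2

The properties of $(\widehat\sigma,\widehat H)$ used below do not depend on the unit of measurement, so we take $\sigma=1$. It suffices to prove that $\limsup r/\Psi(\bar\rho)\le1$ along any sequence of signals for which $\rho$ converges to some $\rho_\infty$.

Let $G_N$ be the empirical law of the $\theta_i$. Let $f=f_{G_N}$, with distribution function $F$. Write $L$, $L^B$ and $L^S$ for the losses $\|\cdot-\theta\|^2/N$ of the three estimates. By (4),
$$\sqrt L\le\sqrt{L^B}+\widehat\sigma/\sqrt{\ln N}.\tag{12}$$

**[Step 1]: A likely event.** Let $\mathcal E$ be the event on which
$$\|F_N-F\|_\infty<h,\qquad\sup_x\Big|\frac1N\sum_iz_i\mathbf 1_{\{c_i\le x\}}+f(x)\Big|\le h,\qquad\frac{\|z\|^2}N\le1+h.$$
For $a(z)=1$, $z_+$ or $z_-$, the process $N^{-1}\sum_ia(z_i)\mathbf 1_{\{c_i\le x\}}$ is monotone in $x$. Its terms are independent and sub-Gaussian, and its mean is continuous and at most 1. Apply Hoeffding's inequality at $O(N)$ points between which the mean grows by at most $1/N$. Together with a chi-square tail bound, this gives $\mathrm P[\mathcal E^c]\le CNe^{-\ln^2N/C}$.

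We always have $\|\widehat\theta-c\|_\infty\le C\widehat\sigma/\tau$. At least $(1-\rho)N$ observations lie in $[-x,x]$, where $x=1+\|z\|_\infty$. Since $\widehat f\le1/(2\widehat\sigma)$, it follows that $1-\rho\le4h+x/\widehat\sigma$, and so $\widehat\sigma\le2N^{1/3}x$ for large $N$. The Cauchy–Schwarz inequality now gives $\mathbb E[L\mathbf 1_{\mathcal E^c}]=O(N^{-2})$. This is negligible, since $\Psi(\bar\rho)\ge1/N$.

From now on we work on $\mathcal E$, where $\widehat\sigma\ge1$. Put $v=\widehat\sigma^2-1$ and $\widehat G=\widehat H*\gamma_v$, so that $\widehat f=f_{\widehat G}$. For any function $\psi$ with finite total variation $\mathrm{TV}(\psi)$,
$$\Big|\int\psi\,(f-\widehat f)\Big|\le3h\,\mathrm{TV}(\psi).\tag{13}$$

**[Step 2]: The loss of $\widehat\theta^B$.** We have $g(x)=\widehat\sigma g_1(x/\widehat\sigma)$, where $g_1=f_1'/(f_1+\tau)$ and $f_1$ is a Gaussian mixture density with unit component variance. The first three derivatives of $f_1$ are bounded by $C$ in $L^1$ and in $L^\infty$. Hence $g$, $g'$ and $g^2$ have total variation at most $C\widehat\sigma^2\tau^{-3}$.

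Expand $L^B=N^{-1}\sum_i(z_i+g(c_i))^2$ and integrate by parts. The definitions of $\mathcal E$ and $\widehat H$, together with (13), give
$$L^B\le1+2\int g'\widehat f+\int g^2\widehat f+C\widehat\sigma^2h\tau^{-3}.$$
Put $\widehat I=\int\widehat f'^2/(\widehat f+\tau/\widehat\sigma)$, which is at most $1/(1+v)$. Then $\int g'\widehat f=-\widehat\sigma^2\widehat I$ and $\int g^2\widehat f\le\widehat\sigma^4\widehat I$. Therefore
$$L^B\le1-(1-v^2)\widehat I+C(1+v)N^{-1/8}\ln N.\tag{14}$$

**[Step 3]: The case $\rho_\infty=0$.** The interval $[-1,1]$ has mass at least $2\Phi(1)-1-C\rho$ under $f$, and at most $2\Phi(1/\widehat\sigma)-1$ under $\widehat f$. By (13), $v\le\bar v:=C(\rho+h)$.

*Bound for $L^B$.* Put $p=\max(\rho,\ln^{-2}N)$ and $\lambda^2=2\ln(1/p)$. Let $\psi$ be the continuous odd function that equals $-x$ on $[0,\lambda]$, then rises with slope $p$ until it reaches zero, and vanishes afterwards. Completing the square gives
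$$\widehat I\ge-\int(2\psi'+\psi^2)\widehat f-\tau\int\psi^2.$$
With (13), this yields
$$1-\widehat I\le\int(1+2\psi'+\psi^2)f+Ch\lambda^2+C\tau\lambda^3/p.$$
Stein's unbiased estimate of $R_\lambda$ is $1-2\cdot\mathbf 1_{\{|x|\le\lambda\}}+\min(x^2,\lambda^2)$, and $1+2\psi'+\psi^2$ exceeds it by at most $2p$. By (2) and (14),
$$L^B\le2p\ln(1/p)+Cp.$$

*Bound for $L^S$.* This part adapts the analysis of [16]. Let $K=\{i:|\theta_i|\ge1\}$, $k=|K|\le N\rho$ and $b=\theta\mathbf 1_K$. Define a vector $u$ as follows.

- For $i\in K$, let $j$ be the rank of $|\theta_i|$ in $K$, in decreasing order. Put $a_i=\operatorname{sgn}(\theta_i)\ell_j$ and $u_i=\widehat\sigma a_i$.
- For $i\notin K$, let $j$ be the rank of $|z_i|$ outside $K$. Put $u_i=\operatorname{sgn}(z_i)\min(|z_i|,\ell_{k+j})$.

By the rearrangement inequality, $u$ is a subgradient of the penalty at $b$. Also, $c-\widehat\theta^S$ is a subgradient at $\widehat\theta^S$. Hence $\langle c-\widehat\theta^S-u,\widehat\theta^S-b\rangle\ge0$, which implies
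$$\|\widehat\theta^S-\theta\|^2\le\|b-\theta\|^2+\|z-u\|^2.$$
Since $\|z_K-\widehat\sigma a\|^2\le\widehat\sigma\|z_K-a\|^2+\widehat\sigma(\widehat\sigma-1)\|a\|^2$, we get $L^S\le U$, where
$$NU=N\rho+(1+\bar v)\|z_K-a\|^2+\bar v\|a\|^2+T,\qquad T=\sum_j(|z|_{(j)}-\ell_{k+j})_+^2.$$

The terms of $T$ with $j\le k$, if any, have total mean at most $Ne^{-\ell_{2k}^2/2}\le k$. For $j>k$ and $x\ge0$,
$$\mathrm P[|z|_{(j)}>\ell_{k+j}+x]\le\binom Nje^{-j(\ell_{2j}^2+x^2)/2}\le2^{-j}e^{-x^2/2}.$$
Thus $\mathbb ET\le k+2$. The vector $a$ is deterministic, $\|a\|^2\le2N\bar\rho\ln(12e/\bar\rho)$, and $\bar v\ln(1/\bar\rho)\le C$. Consequently,
$$\mathbb EU\le2\bar\rho\ln(1/\bar\rho)+C\bar\rho,\qquad\mathbb E\Big|U-\frac{\|a\|^2}N\Big|\le C\bar\rho+\frac{C\|a\|}N=o\big(\bar\rho\ln(1/\bar\rho)\big).$$

*Combination.* If $\rho>\ln^{-2}N$, the inequality $L\le\max(L^B,U)$ gives $r\le(2+o(1))\rho\ln(1/\rho)$.

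If $\rho\le\ln^{-2}N$, then $L^B\le1/(4\ln N)$ for large $N$. Whenever (4) selects $\widehat\theta^B$, the triangle inequality then gives $L^S\ge L^B$. Hence $L\le U$, and
$$r\le2\bar\rho\ln(1/\bar\rho)+C\bar\rho\qquad\text{for }\rho\le\ln^{-2}N.\tag{15}$$
In both cases, $r\le(1+o(1))\beta(\bar\rho)$.

**[Step 4]: The case $0<\rho_\infty<1$.** Take any sequence of outcomes in $\mathcal E$. Applying (13) to the indicator of $[-2,2]$ gives $(1-\rho)/2\le2/\widehat\sigma+6h$, so $v$ is bounded. Along a subsequence, $v\to v_\infty$, while $\widehat H\to H$ and $G_N\to G$ vaguely. The limits have mass at most 1.

The functions $f$, $\widehat f$ and $\widehat f'$ converge pointwise and boundedly. By (13), $f_G=f_{H*\gamma_{v_\infty}}$, and so $G=H*\gamma_{v_\infty}$. Moreover, $\int(1-x^2)_+\,dG=1-\rho_\infty$.

Restore the missing mass by putting $H_M=H+(1-H(\mathbb R))\gamma_M$. Then
$$q(H_M*\gamma_{v_\infty})\le\rho_\infty,\qquad I(H_M*\gamma_{v_\infty})\le I(G)+1/M.$$
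If $v_\infty\le1$, we use (12), (14) and Fatou's lemma, and then let $M\to\infty$. This gives
$$\limsup L\le1-(1-v_\infty^2)I(G)\le\Psi(\rho_\infty).\tag{16}$$
If $v_\infty>1$, Eqs. (12) and (14) give $\limsup L\le v_\infty\le V(\rho_\infty)\le\Psi(\rho_\infty)$.

The outcomes were arbitrary, so $\limsup\sup_{\mathcal E}L\le\Psi(\rho_\infty)$. We conclude by the lower semicontinuity of $\Psi$.

**[Step 5]: The case $\rho_\infty=1$.** By (12) and (14), $L\le(1+o(1))\max(1,v)$. It remains to bound $v$.

Fix $\varepsilon>0$. Let $w_0(x)=(1-x^2)_+$, and let $\Gamma_M(x)=(1-\cos Mx)/(\pi Mx^2)$ be the Fejér kernel. For $M$ large enough, the function $w=\Gamma_M*w_0+\varepsilon\Gamma_1$ dominates $w_0$. Its integral is $4/3+\varepsilon$, and its Fourier transform is supported in $[-M,M]$.

Let $\chi$ be a real Schwartz function whose Fourier transform equals $e^{t^2/2}$ on $[-M,M]$. Then $\psi=w*\chi$ has finite total variation, and $\psi*\varphi=w$. By (13),
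$$1-\rho\le\int w\,dG_N\le\int w\,d\widehat G+O(h)\le\frac{4/3+\varepsilon}{\sqrt{2\pi v}}+O(h).$$
Since $h=o(1-\rho)$ and $\varepsilon$ is arbitrary, (7) gives $v\le(1+o(1))V(\rho)$. This completes the proof of (6).

**[Step 6]: Known noise level.** Here $v=0$, so Step 1 needs no restriction on $\rho$. Step 3 is unchanged, and Step 4 gives the bound $\beta(\rho_\infty)$. In Step 5, $L\le1+o(1)$, while $\beta(\rho)\ge\rho\to1$. ∎

### Proof of proposition 3

**[Step 1]: Assertion 1.** This is the usual Bayes argument [10]. Take $\sigma=1$, and draw the $\theta_i$ independently from a finitely supported $G$ with $q(G)<\rho$. Clip the estimator to the convex hull of the support of $G$. This does not increase its loss, and makes that loss bounded. The event $\{r_0\le\rho\}$ has probability tending to 1, so $\mathcal R_N(\rho)\ge1-I(G)-o(1)$. Lemma 1 gives the result.

**[Step 2]: Assertion 2.** Fix $\varepsilon\in(0,1)$ and put $v=(1-\varepsilon)V(\rho_N)$. Take $\sigma=1$, and draw the $\theta_i$ independently from $\gamma_v$.

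By (7) and the strict monotonicity of $q(\gamma_v)$, the variables $(1-\theta_i^2)_+$ have mean at least $(1+\varepsilon')(1-\rho_N)$, where $\varepsilon'>0$ depends only on $\varepsilon$. Their variance is at most their mean, and $N(1-\rho_N)\to\infty$. By Chebyshev's inequality, the event $\mathcal A=\{r_0\le\rho_N\}$ has probability tending to 1. Hence $\mathbb E[\|\theta\|^2\mathbf 1_{\mathcal A}]/N\sim v$.

Marginally, $c$ is pure noise of variance $1+v$, so
$$\mathbb E\|\widetilde\theta\|^2/N\le(1+v)\mathcal R_N(0)=o(v).$$
The triangle inequality gives $\mathcal R_N(\rho_N)\ge(1-o(1))v$. Let $\varepsilon\to0$.

**[Step 3]: Assertion 3.** Let $H$ be finitely supported with an atom at zero, and let $G=H*\gamma_v$ satisfy $q(G)<\rho$. Draw $\xi_i\sim H$ and $z_i'\sim\gamma_1$ independently, and put
$$\theta_i=\xi_i+\sqrt v\,z_i',\qquad c_i=\theta_i+z_i.$$
Then $c$ is also an observation of $\xi$ in noise of variance $1+v$. For that problem, the Bayes rule is $d(y)=y+(1+v)f_G'(y)/f_G(y)$. Efficiency and the orthogonality property of conditional expectation give
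$$\frac1N\sum_i\mathbb E(\widetilde\theta_i-d(c_i))^2\to0.$$
The same property gives $\mathbb E(d(c_1)-\theta_1)^2=1-I(G)+v^2I(G)$. We restrict to $\{r_0\le\rho\}$, whose probability tends to 1, and use the law of large numbers in $L^1$. This yields
$$\liminf\mathcal R_N(\rho)\ge1-(1-v^2)I(G),$$
and lemma 1 gives the result.

**[Step 4]: Properties of the estimator (4).** Consistency on pure noise follows from (6). For efficiency, take $\sigma=1$ and draw the $\theta_i$ from a finitely supported $G\ne\delta_0$ with $\alpha=G(\{0\})>0$.

Almost surely, $G_N\to G$. In Step 4 of the preceding proof, the identity $G=H*\gamma_{v_\infty}$ forces $v_\infty=0$, because $G$ has an atom. By (16), $\limsup r(\theta,\widehat\theta)\le1-I(G)$ almost surely.

On $\{\rho\le1-\alpha/2\}$, the risk is bounded, by (6). The complementary event has exponentially small probability, and on it the risk is $O(N)$, since $\widehat\sigma\le2\|c\|_\infty$ for large $N$. By Fatou's lemma, the expected risk has upper limit at most $1-I(G)$, which is the Bayes risk. ∎
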